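# Turán graphs and the minimum rationality for learning to coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with bounded rationality can use a well-designed network to compensate for their mistakes. We study the limits of this compensation for Log-Linear Learning in a binary task allocation game with $N$ agents. For every $N$, rationality level and task difficulty, we bound the stationary probability of coordination on any $K$-regular graph, which gives a lower bound on the rationality required. The probability bound is attained exactly by the Turán (balanced complete multipartite) graph, which is available when $N-K$ divides $N$. If an agent's cost does not depend on its degree, the bound extends to irregular graphs, so every Turán graph is the unique optimal network for its numbers of agents and links. If costs are paid per link, the same optimality holds once $N$ exceeds an absolute constant, independent of rationality and difficulty.

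## I. Introduction

Agents that learn to coordinate over a network make mistakes, and the network determines how much those mistakes matter. Under *Log-Linear Learning* (LLL) [4], [5], their frequency is controlled by a rationality parameter $\beta$. Zhang and Vasconcelos [1] analyzed LLL for a task allocation game on a $K$-regular graph with $N$ agents. They gave a value of $\beta$ that suffices for coordination with a prescribed probability, and showed that links can sometimes substitute for rationality. Their bound depends on the graph only through $N$ and $K$.

In this paper, we ask the converse question. Given the numbers of agents and links, how much rationality is necessary, and which network needs the least?

Network design for this game was taken up in [2], and by Wang, Akyol and Vasconcelos [3], who favor regular graphs through an expansion for small $\beta$ and a Gaussian approximation for large $N$. These works select a degree sequence rather than a graph. The problem amounts to minimizing a ferromagnetic Ising partition function. Its *maximum* over regular graphs is attained by disjoint cliques [7], and a general lower bound is the Bethe approximation [6], which is suited to locally tree-like graphs. For *antiferromagnetic* models, Lee and Seo [8] recently proved that cliques are minimizers. A related classical result is that Turán graphs maximize the number of spanning trees [9], [10].

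Our main contribution is a bound that holds for every $N$, $\beta$ and task difficulty, and is attained precisely by Turán graphs (Theorem 1). It covers the whole model of [1], as well as irregular graphs when costs do not depend on degree. Theorem 2 treats the per-link costs of [2], [3] at the link counts of Turán graphs, for all $N$ beyond an absolute constant.

The proof uses the Hubbard–Stratonovich identity [11] to pass to an antiferromagnet on the complement graph, where [8] applies. What remains is a convexity statement in the degree, as in the Caro–Wei proof of Turán's theorem [12]. Establishing that statement is the main work.

Section II introduces the game. Section III rewrites the partition function, and Section IV proves the convexity property. Section V gives the lower bound on rationality, and Section VI treats per-link costs. Section VII presents examples, and Section VIII lists what remains open.

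## II. Problem setup

Let $\mathcal G=([N],\mathcal E)$ be a simple graph with $M\ge1$ links, degrees $d_i$ and average degree $K=2M/N$. Its complement is $\bar{\mathcal G}$. For $2\le r\le N$, the *Turán graph* $\mathcal T_{N,r}$ splits the agents into $r$ parts whose sizes differ by at most one, and links exactly the pairs in different parts. A $K$-regular Turán graph exists if and only if $N-K$ divides $N$.

### A. Coordination games over networks

Agent $i$ plays $a_i\in\{0,1\}$ and receives

$$U_i(a)=a_i\Big(\frac1K\sum_{j\in\mathcal N_i}a_j-c_i\Big),$$

where $\mathcal N_i$ is its set of neighbors. For a task difficulty $\theta\in\mathbb R$, we consider *flat costs* $c_i=K\theta/N$ and *link costs* $c_i=d_i\theta/N$. On regular graphs both give the game of [1]. Link costs give the game of [2], [3], up to scaling. In either case an exact potential is

$$\Phi(a)=\frac1K\sum_{ij\in\mathcal E}a_ia_j-\sum_ic_ia_i .$$

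The consensus profiles have $\Phi(\mathbf 0)=0$ and $\Phi(\mathbf 1)=N/2-K\theta$. Let $a^\star$ be one with the larger potential.

### B. Log-Linear Learning

The stationary distribution of LLL with rationality $\beta>0$ is $\mu_{\mathcal G}(a\mid\beta)\propto e^{\beta\Phi(a)}$ [4], [5]. For $\delta\in(0,1)$, define

$$\beta^{\min}_{\mathcal G}(\delta)=\inf\{\beta>0:\ \mu_{\mathcal G}(a^\star\mid\beta)\ge1-\delta\}.$$

Throughout, $\alpha=K\theta/N$, $J=\beta/K$ and $t=e^{-J}$. Set $(\rho,h)=(0,-\beta\alpha)$ for flat costs and $(\rho,h)=(\alpha,0)$ for link costs. With the spins $v_i=a_i-\rho$,

$$W_{\mathcal G}:=\sum_a\exp\Big(J\sum_{ij\in\mathcal E}v_iv_j+h\sum_iv_i\Big)=e^{JM\rho^2}\sum_ae^{\beta\Phi(a)} .$$

For fixed $N$ and $M$, maximizing $\mu_{\mathcal G}(a^\star\mid\beta)$ is therefore the same as minimizing $W_{\mathcal G}$.

## III. Alternative form for the partition function

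For a graph $\mathcal H$ and $x\in\mathbb R$, let

$$Y_{\mathcal H}(x)=\sum_a\prod_ie^{xv_i-Jv_i^2/2}\prod_{ij\in\mathcal E(\mathcal H)}e^{-Jv_iv_j}.$$

**Proposition 1.** *If $X$ is Gaussian with mean $h$ and variance $J$, then $W_{\mathcal G}=\mathbb E\,Y_{\bar{\mathcal G}}(X)$.*

*Proof.* With $V=\sum_iv_i$, we have $\mathbb Ee^{XV}=e^{hV+JV^2/2}$. Also, $V^2/2-\sum_iv_i^2/2$ is the sum of $v_iv_j$ over all pairs. Removing the pairs in $\bar{\mathcal G}$ leaves those in $\mathcal G$. ∎

Write $Y_s$ for $Y_{\mathcal H}$ when $\mathcal H$ is a clique on $s$ vertices. Let $f_s=\frac1s\log Y_s$, and define

$$Z_s(\lambda)=\sum_{k=0}^s\binom sk\lambda^kt^{\binom k2},\qquad F_s=\frac1s\log Z_s,\qquad\lambda_s=e^{x+\rho Js-J/2}.$$

Put $s_i=1+\deg_{\mathcal H}(i)$, and let $e(S)$ count the edges of $\mathcal H$ inside $S$. Substituting $v_i=a_i-\rho$ gives

$$Y_{\mathcal H}(x)=\prod_ie^{-\rho x-J\rho^2s_i/2}\sum_St^{e(S)}\prod_{i\in S}\lambda_{s_i}. \tag{1}$$

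In particular,

$$f_s(x)=-\rho x-J\rho^2s/2+F_s(\lambda_s). \tag{2}$$

**Lemma 1** (Lee and Seo [8, Theorem 1.2], with a common fugacity vector). *Let $B$ be a symmetric, entrywise nonnegative matrix with at most one positive eigenvalue, and let $\ell$ be a nonnegative vector. Define*

$$P(\mathcal H)=\sum_\sigma\prod_i\ell_{\sigma_i}\prod_{ij\in\mathcal E(\mathcal H)}B_{\sigma_i\sigma_j}.$$

*Then $P(\mathcal H)\ge\prod_iP(\mathcal K_{s_i})^{1/s_i}$ for every graph $\mathcal H$, where $\mathcal K_s$ is the clique on $s$ vertices.*

**Proposition 2.** *For every $x$, $\log Y_{\mathcal H}(x)\ge\sum_if_{s_i}(x)$. Equality holds for all $x$ if and only if $\mathcal H$ is a disjoint union of cliques.*

*Proof.* The $2\times2$ matrix $(e^{-Jvv'})$ has negative determinant, so Lemma 1 gives the inequality. Unions of cliques clearly give equality.

Conversely, let $x\to-\infty$, and put $\pi_i=\lambda_{s_i}/(1+\lambda_{s_i})$ and $b=1-t$. Expanding $\prod_{ij}(1-ba_ia_j)$ shows that the logarithm of the sum in (1) is

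$$\sum_i\log(1+\lambda_{s_i})-b\sum_{\text{edges}}\pi_i\pi_j+b^2\sum_{\text{2-edge paths}}\pi_i\pi_j\pi_k-b^3\sum_{\text{triangles}}\pi_i\pi_j\pi_k+O(e^{4x}).$$

Applying this also to cliques, we obtain

$$\log Y_{\mathcal H}-\sum_if_{s_i}=\frac b2\sum_{\text{edges}}(\pi_i-\pi_j)^2+O(e^{3x}).$$

Equality thus forces $\pi_i=\pi_j$ along every edge. The difference then equals $\frac{b^3}3\sum_i\pi_i^3m_i+O(e^{4x})$, where $m_i$ counts the nonadjacent pairs of neighbors of $i$. Hence every $m_i$ is zero, and every component is a clique. ∎

## IV. Convexity in the size of a clique

In the *clique model*, a set of $k$ active vertices out of $s$ has weight $\lambda^kt^{\binom k2}$. A given vertex is active with probability $p_s(\lambda)=\lambda F_s'(\lambda)$. This is strictly increasing in $\lambda$, since $s\lambda p_s'(\lambda)$ is the variance of $k$.

Conditioning on one vertex gives $Z_{s+1}(\lambda)=Z_s(\lambda)+\lambda Z_s(t\lambda)$. Define

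$$\omega_s(\lambda)=\frac{\lambda Z_s(t\lambda)}{Z_s(\lambda)},\qquad R_s=1+\omega_s=\frac{Z_{s+1}}{Z_s}.$$

Then $p_{s+1}=\omega_s/R_s$, so $R_s$ is strictly increasing in $\lambda$.

Let $\Delta$ denote the forward difference. For any sequence with $y_0=0$ and any $s\ge2$,

$$\frac{y_{s+1}}{s+1}-\frac{2y_s}s+\frac{y_{s-1}}{s-1}=\frac1{s^3-s}\sum_{j=0}^{s-2}(j+1)(j+2)\,\Delta^3y_j. \tag{3}$$

This follows by induction after multiplying by $s^3-s$.

**Lemma 2.** *Fix $\lambda>0$. The ratio $\omega_{s+1}/\omega_s$ is strictly increasing in $s\ge0$ and lies in $[\frac{1+t\lambda}{1+\lambda},1)$. Consequently, $p_s$ and $F_s$ decrease in $s$, and $F_s$ is strictly convex in $s\ge1$.*

*Proof.* Let $\gamma_s(\lambda)=1-R_s(t\lambda)/R_s(\lambda)\in(0,1)$. The definitions give $\omega_{s+1}=\omega_s(1-\gamma_s)$, and hence

$$R_{s+1}(\lambda)=R_s(t\lambda)+\gamma_s(\lambda),\qquad R_{s+1}(t\lambda)=R_s(t\lambda)-\omega_s(t\lambda)\gamma_s(t\lambda).$$

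With $A=\gamma_s(\lambda)$, $B=\gamma_s(t\lambda)$ and $R=R_s(t\lambda)$, it follows that

$$\gamma_{s+1}(\lambda)=\frac{A+(R-1)B}{R+A}.$$

This expression increases in $B$. It also increases in $A$, because $(R-1)B<R$.

We prove by induction that $\gamma_s(t\lambda)\le\gamma_s(\lambda)$ for all $\lambda$. This holds for $\gamma_0=(1-t)\lambda/(1+\lambda)$. If it holds for $s$, then $B\le A$, so

$$\frac{RB}{R+B}\le\gamma_{s+1}(\lambda)\le\frac{RA}{R+A}<\gamma_s(\lambda).$$

Apply the upper bound at $t\lambda$, where $R'=R_s(t^2\lambda)\le R$ takes the place of $R$. We get

$$\gamma_{s+1}(t\lambda)\le\frac{R'B}{R'+B}\le\frac{RB}{R+B}\le\gamma_{s+1}(\lambda),$$

which completes the induction. It also shows that $\gamma_s$ strictly decreases in $s$, proving the first claim.

Thus $\log\omega_s$ is decreasing and strictly convex in $s$, and so is $\log R_s=\log(1+e^{\log\omega_s})$. Since $F_s=\frac1s\sum_{j<s}\log R_j$, the remaining claims follow, using (3) with $y_s=\log Z_s$. ∎

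Combining Lemma 2 with (2), we have for $s\ge2$

$$f_{s+1}-2f_s+f_{s-1}>\int_0^{\rho J}\big[p_{s+1}(\lambda_se^\xi)-p_{s-1}(\lambda_{s-1}e^\xi)\big]d\xi . \tag{4}$$

For $\rho\le0$ the right-hand side is nonnegative, by the monotonicity of $p_s(\lambda)$ in $s$ and $\lambda$. Flipping all actions shows that $Y_s$ is invariant under $(\rho,x)\mapsto(1-\rho,-x)$. Hence **$f_s(x)$ is strictly convex in $s$ whenever $\rho\notin(0,1)$.**

## V. A lower bound on rationality

**Theorem 1.** *Let $\mathcal G$ be any regular graph, or any graph with flat costs. Let $\beta>0$ and $\theta\in\mathbb R$. Put $s=\lfloor N-K\rfloor$ and $n=N(N-K-s)$, and let $\log\Lambda$ be Gaussian with mean $-\beta\alpha-J/2$ and variance $J$. Then*

$$\mu_{\mathcal G}(a^\star\mid\beta)\le g^\star(\beta):=\frac{e^{\beta\max\{0,\,N/2-K\theta\}}}{\mathbb E\big[Z_s(\Lambda)^{(N-n)/s}\,Z_{s+1}(\Lambda)^{n/(s+1)}\big]},$$

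*with equality if and only if $\mathcal G$ is a Turán graph. For regular graphs the denominator is $\mathbb E\big[Z_{N-K}(\Lambda)^{N/(N-K)}\big]$.*

*Proof.* The two cost models agree on regular graphs, so assume flat costs. Then $\rho=0$ and $f_j(X)=F_j(\Lambda)$ with $\Lambda=e^{X-J/2}$. For $\mathcal H=\bar{\mathcal G}$ we have $s_i=N-d_i$ and $\sum_is_i=Ns+n$.

By Lemma 2, the sequence $F_j$ lies above the line through its values at $s$ and $s+1$, strictly so at every other $j$. With Proposition 2, this gives

$$\log Y_{\bar{\mathcal G}}(X)\ge\sum_iF_{s_i}(\Lambda)\ge(N-n)F_s(\Lambda)+nF_{s+1}(\Lambda).$$

Exponentiate, take expectations and apply Proposition 1 to obtain the bound.

All the functions are continuous and $X$ has full support. Equality therefore holds exactly when $\bar{\mathcal G}$ is a union of cliques and every $s_i$ is $s$ or $s+1$. This says that $\mathcal G$ is a Turán graph. ∎

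**Corollary 1.** *Let $\beta^\star=\inf\{\beta>0:g^\star(\beta)\ge1-\delta\}$. In the setting of Theorem 1, $\beta^{\min}_{\mathcal G}(\delta)\ge\beta^\star$. Turán graphs attain equality. If $0<\beta^\star<\infty$, no other graph does.*

*Proof.* Only the last claim needs an argument. If another graph attained equality, continuity would give $g^\star(\beta^\star)>\mu_{\mathcal G}(a^\star\mid\beta^\star)\ge1-\delta$. This contradicts the definition of $\beta^\star$. ∎

**Remark 1 (Combinatorial form).** For every $z>0$ and $w>1$, the graph $\mathcal T_{N,r}$ uniquely minimizes $\sum_Sz^{|S|}w^{e(S)}$ among graphs with the same numbers of vertices and edges.

**Remark 2 (More actions).** Suppose there are finitely many actions $c$. Let an agent playing $c$ contribute $h_c$ to $\beta\Phi$, and let a link with both ends playing $c$ contribute $J_c>0$. Proposition 1 carries over with fugacities $e^{X_c}$, where the $X_c$ are independent Gaussians with mean $h_c-J_c/2$ and variance $J_c$. The matrix on the complement is the all-ones matrix minus a positive diagonal, so Lemma 1 applies. Hence, if $N-K$ divides $N$, the Turán graph maximizes the probability of every consensus among $K$-regular graphs.

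## VI. Optimal networks under link costs

**Theorem 2.** *There is an absolute constant $N_0$ with the following property. Assume link costs, and let $2\le r\le N$, $\beta>0$ and $\theta\in\mathbb R$. Suppose that $N\ge N_0$ or $\alpha\notin(0,1)$. Then $\mathcal T=\mathcal T_{N,r}$ uniquely maximizes $\mu_{\mathcal G}(a^\star\mid\beta)$ among graphs with its numbers of agents and links.*

The case $\alpha=1/2$ is the zero-field Ising model, at every temperature.

### A. An averaged convexity problem

Here $\rho=\alpha$ and $h=0$. For $\alpha\in(0,1)$ the argument of Section IV no longer gives convexity at each $x$, so we average over $x$.

Let $n_1,\dots,n_r$ be the part sizes of $\mathcal T$. Let $\nu$ be the probability density proportional to $e^{-x^2/2J}\prod_jY_{n_j}(x)$. From now on, $X$ has density $\nu$. Completing the square in $x$ shows that we may write

$$X=J\sum_iv_i+\sqrt J\,g, \tag{5}$$

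where $a\sim\mu_{\mathcal T}$ and $g$ is an independent standard Gaussian.

Put $s_0=\lfloor N/r\rfloor$ and

$$D_s=f_s-f_{s_0}-(s-s_0)(f_{s_0+1}-f_{s_0}).$$

If $\mathcal G$ has as many links as $\mathcal T$, the two complements have the same value of $\sum_is_i$. Propositions 1 and 2 and Jensen's inequality then give

$$\frac{W_{\mathcal G}}{W_{\mathcal T}}\ge\mathbb E\exp\Big(\sum_iD_{s_i}(X)\Big)\ge\exp\Big(\sum_i\mathbb ED_{s_i}(X)\Big). \tag{6}$$

Our goal is therefore

$$\mathbb ED_s(X)>0\quad\text{for all }s\in[N]\setminus\{s_0,s_0+1\}. \tag{7}$$

We use Laguerre's theorem: for $0<q<1$, multiplying the $k$-th coefficient of a real-rooted polynomial by $q^{k^2}$ preserves real-rootedness [13]. Thus $Z_s$ has only negative roots. The number of active vertices in the clique model is consequently a sum of $s$ independent Bernoulli variables. Its variance is at most its mean, and each cumulant of fixed order is $O(s)$.

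### B. Low rationality

**Lemma 3.** *For every $C>0$ there is $N_1$ such that (7) holds whenever $\alpha\in[0,1]$, $NJ\le C$ and $N\ge N_1$.*

*Proof.* Let $y_s=\log Y_s$, with $y_0=0$. By (3), it suffices to show that $\mathbb E\Delta^3y_s(X)>0$ for $0\le s\le N-3$. Implied constants below depend only on $C$, and primes denote derivatives.

*Step 1: the field on one spin.* Let $\eta_s(x)=x-Jy_s'(x)$. The derivatives of $y_s$ are cumulants, so the derivatives of $\eta_s$ of each fixed positive order are $O(1)$. In a clique the weight of a profile is $e^{xV-JV^2/2}$, where $V$ is the sum of the spins. Summing over $s$ of the spins gives

$$e^{y_{s+m}-y_s}=\sum_{v_1,\dots,v_m}e^{\phi_s(v_1+\dots+v_m)},\qquad\phi_s(V)=\int_0^V\eta_s(x-J\xi)\,d\xi . \tag{8}$$

Taking $m=1$ shows that $y_{s+1}-y_s$ has bounded derivatives. Hence $\eta_{s+1}-\eta_s$ and its derivatives are $O(J)$.

Let $L(\eta)=\log(e^{-\alpha\eta}+e^{(1-\alpha)\eta})$. One spin of the $(s+1)$-clique has law proportional to $e^{\phi_s(v)}$. Its mean $y_{s+1}'/(s+1)$ therefore equals $L'$ evaluated at $\phi_s(1-\alpha)-\phi_s(-\alpha)=\eta_{s+1}+O(J)$. For all $0\le s\le N$, we conclude that

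$$y_s'=s\big(L'(\eta_s)+O(J)\big),\qquad\eta_s+sJL'(\eta_s)=x+O(J), \tag{9}$$

where the first two derivatives of the errors are also $O(J)$.

Write $\eta=\eta_s$, $u=L'(\eta)$, $\sigma^2=L''(\eta)$ and $w=1/(1+sJ\sigma^2)$. Differentiating (9) gives

$$\eta'=w+O(J),\qquad\eta''=-sJw^3L'''(\eta)+O(J),\qquad y_s''=s\big(\sigma^2w+O(J)\big). \tag{10}$$

With $p=1/(1+e^{-\eta})$, we have $u=p-\alpha$, $\sigma^2=p(1-p)$ and $L'''=\sigma^2(1-2p)$. The inequality $(p-\alpha)(1-2p)\le p(1-p)$ is linear in $\alpha$ and holds at $\alpha=0,1$. Hence $uL'''\le\sigma^4$, and so $u\eta''\ge-w^2\sigma^2-O(J)$.

*Step 2: the third difference.* For $|V|\le3$,

$$\phi_s(V)=\eta V-\tfrac J2\eta'V^2+\tfrac{J^2}6\eta''V^3-\tfrac{J^3}{24}\eta'''V^4+O(J^4).$$

Let $V_m$ be a sum of $m\le3$ independent spins with law proportional to $e^{\eta v}$. Denote their expectation by $E$ and the third cumulant by $k_3$. The cumulant expansion of (8) is

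$$\begin{aligned}y_{s+m}-y_s={}&mL(\eta)-\tfrac J2\eta'EV_m^2+J^2\Big[\tfrac{\eta''}6EV_m^3+\tfrac{\eta'^2}8\operatorname{Var}(V_m^2)\Big]\\&-J^3\Big[\tfrac{\eta'''}{24}EV_m^4+\tfrac{\eta'\eta''}{12}\operatorname{Cov}(V_m^2,V_m^3)+\tfrac{\eta'^3}{48}k_3(V_m^2)\Big]+O(J^4).\end{aligned}$$

The third difference in $m$ removes the first two terms. The quantities $EV_m^3$ and $\operatorname{Var}(V_m^2)$ are cubics in $m$, with leading coefficients $u^3$ and $4u^2\sigma^2$.

In the last bracket, centering $V_m$ causes an error $O(|u|)$. After centering, the first two entries are quadratic in $m$, and $k_3(V_m^2)$ is cubic with leading coefficient $8\sigma^6$. Thus

$$\Delta^3y_s=J^2u^2(3\eta'^2\sigma^2+u\eta'')-J^3\eta'^3\sigma^6+O(J^3|u|+J^4).$$

With $Q=w\sigma u$, Step 1 now gives

$$\Delta^3y_s\ge2J^2Q^2-J^3w^3\sigma^6-O(J^3|u|+J^4). \tag{11}$$

*Step 3: averaging.* Suppose that $\mathbb E\Delta^3y_s(X)\le0$ along a sequence of instances with $N\to\infty$, so that $J\to0$. Pass to a subsequence on which $\alpha$ and $sJ$ converge.

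By (5), $|X|\le C+1$ with probability at least $1-J$. On that event $\eta$ is bounded, so $w\sigma$ is bounded below. Hence (11) forces $\mathbb Eu^2=O(J)$, and the limit $\alpha_0$ of $\alpha$ lies in $(0,1)$.

Let $x_0$ be the zero of $L'$. Then $\eta_s(X)-x_0\to0$ in probability, and by (9) so does $X-x_0$. The map $\eta\mapsto\eta+kJL'(\eta)$ fixes $x_0$ and has slope at least one. Using (9) again, $\max_{k\le N}|\eta_k(X)-x_0|\to0$ in probability. Consequently $L''(\eta_k(X))\to\sigma_0^2:=\alpha_0(1-\alpha_0)$ uniformly in $k$, and $w$ tends to a constant $w_0>0$.

The Fisher information of $\nu$ is

$$I=\mathbb E\big[((\log\nu)')^2\big]=\frac1J-\sum_j\mathbb Ey_{n_j}''.$$

By (10), and since $\sum_jn_j=N\ge s$,

$$JI=1-\sum_j\frac{n_jJ\sigma_0^2}{1+n_jJ\sigma_0^2}+o(1)\le\frac1{1+NJ\sigma_0^2}+o(1)\le w_0+o(1).$$

The derivative $Q'=w\sigma^3\eta'+(w\sigma)'u$ is bounded and tends to $w_0^2\sigma_0^3$ in probability. Integration by parts and Cauchy–Schwarz give the Cramér–Rao inequality $(\mathbb EQ')^2\le I\,\mathbb EQ^2$. Therefore $\mathbb EQ^2\ge J(w_0^3\sigma_0^6-o(1))$.

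Inserting this into (11) yields $\mathbb E\Delta^3y_s\ge J^3(w_0^3\sigma_0^6-o(1))>0$, a contradiction. ∎

### C. High rationality

Let $\operatorname{cut}(S)$ count the links leaving a set $S$ of $k$ agents. In $\mathcal T$,

$$\operatorname{cut}(S)\ge\Big(1-\frac{\max_jn_j}N\Big)k(N-k). \tag{12}$$

To see this, let $S$ contain a fraction $\pi_j$ of part $j$. The number of unlinked crossing pairs is $\sum_jn_j^2\pi_j(1-\pi_j)$. By concavity, this is at most $(\max_jn_j)\,k(N-k)/N$.

**Lemma 4.** *There are absolute constants $C$ and $N_2$ such that (7) holds whenever $\alpha\in[0,1]$, $NJ\ge C$ and $N\ge N_2$.*

*Proof.* Put $\kappa=e^{-JN/24}$. Take $N\ge16$, and $C\ge1$ large enough that $(1+JN)\kappa\le0.01$ whenever $JN\ge C$.

*Step 1: a pointwise bound.* We claim that, for $s\in[N]\setminus\{s_0,s_0+1\}$,

$$D_s(x)\ge\frac{e^{x-J}}{15N^2}\qquad\text{if }\alpha\in[\tfrac13,1]\text{ and }x\le-(\alpha-\tfrac1{24})JN. \tag{13}$$

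Let $s_1=\lfloor3N/4\rfloor$. The assumptions give $\lambda_{s_1}\le\kappa$ and $\lambda_1\ge e^{x-J}$.

For $z\le\kappa$ and $j\le N$, we have $\omega_j(z)=zE[t^k]$, where $k$ counts the active vertices in the clique model. Thus $\omega_j(z)\le z$ and $E[k]\le Nz$. Moreover,

$$\omega_j(z)\ge0.99z,\qquad\frac{d\log\omega_j}{d\log z}\ge0.99,\qquad\frac{\omega_{j+1}(z)}{\omega_j(z)}\ge e^{-J/100}.$$

The first bound is Jensen's inequality. For the second, the derivative is one minus the change in $E[k]$ between fugacities $tz$ and $z$. That change is at most $JNz$, because the variance of $k$ is at most its mean. The third bound follows from Lemma 2.

For $2\le s<s_1$ and $z\in[\lambda_{s-1},\lambda_s]$, these bounds give $\omega_s(e^{\alpha J}z)\ge e^{J/4}\omega_{s-2}(z)$. Hence $p_{s+1}(e^{\alpha J}z)-p_{s-1}(z)\ge Jz/5$. By (4), the second difference of $f$ at $s$ is at least $J^2\lambda_1/15$. Since $J\ge1/N$, this proves (13) for $s\le s_1$.

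For $s>s_1$, drop the affine part of (2), which does not affect $D_s$. We have

$$F_s(\lambda_s)\ge F_s(\lambda_{s_1})\ge\log(1+0.99\lambda_{s_1})\ge0.9\lambda_{s_1}.$$

The line subtracted in $D_s$ has value at most $\lambda_{s_0+1}$ at $s_0$. Its slope is at most $F_{s_0}(\lambda_{s_0+1})-F_{s_0}(\lambda_{s_0})\le J\lambda_{s_0+1}$. Since $s_1-s_0-1\ge N/8$, its value at $s$ is at most

$$(1+JN)\lambda_{s_0+1}\le(1+JN)\kappa\lambda_{s_1}\le0.01\lambda_{s_1}.$$

This completes the proof of (13).

*Step 2: averaging.* By symmetry, assume $\alpha\ge1/2$. If $\alpha\le2/3$, the reflection of (13) gives $D_s(x)\ge0$ for $x\ge(1-\alpha-\frac1{24})JN$. For every $x$, (4) bounds each second difference below by $-J$, so $D_s(x)\ge-JN^2$.

Let $S$ be the set of agents playing $1$ in (5), and let $k=|S|$. Then $D_s(X)\ge0$ unless one of the following occurs:

- $|\sqrt Jg|>JN/48$;
- $N/48<k<47N/48$;
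- $\alpha>2/3$ and $k\ge47N/48$.

The weight of $S$ relative to the empty set is

$$\exp\Big(-\tfrac J2\operatorname{cut}(S)-J(\alpha-\tfrac12)\sum_{i\in S}d_i\Big)\le1 .$$

In $\mathcal T$ we have $\max_jn_j\le2N/3$ and $d_i\ge N/3$. By (12) and the Gaussian tail bound, the three events have total probability at most $(2^N+2)e^{-cJN^2}$, for an absolute constant $c>0$.

The empty set has the largest weight. So, with probability at least $2^{-N-1}$, we have $S=\emptyset$ and $|\sqrt Jg|\le JN/48$. On this event (13) applies and $X-J\ge-3JN$. Therefore

$$\mathbb ED_s(X)\ge\frac{2^{-N-1}e^{-3JN}}{15N^2}-JN^2(2^N+2)e^{-cJN^2}.$$

Put $\ell=JN^2\ge CN$. The first term is at least $\exp(-O(\ell/C+\ell/N))$, and the subtracted term is at most $\ell\exp(-c\ell+O(\ell/C))$, with absolute implied constants. The difference is positive once $C$ and $N$ are large enough. ∎

*Proof of Theorem 2.* For $\alpha\notin(0,1)$, (7) follows from Section IV. Otherwise take $C$ from Lemma 4, apply Lemma 3 with this $C$, and set $N_0=\max\{N_1,N_2\}$.

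By (6), $W_{\mathcal G}\ge W_{\mathcal T}$. Equality requires every $s_i\in\{s_0,s_0+1\}$, together with equality in Proposition 2 for all $x$. Thus $\mathcal G$ is a Turán graph with as many links as $\mathcal T$, and so is isomorphic to $\mathcal T$. ∎

## VII. Examples

**Six agents.** The two $3$-regular graphs on six vertices are $\mathcal T_{6,2}$ and the triangular prism. Only sets of three active agents distinguish them. Counting these sets shows that $\sum_ae^{\beta\Phi(a)}$ is larger for the prism by $2e^{-3\beta\alpha}(e^{\beta/3}-1)^3$, in agreement with Theorem 1.

**Distance to the bound in [1].** Fix $\delta$ and $\epsilon=|\alpha-\frac12|>0$. The sufficient rationality in [1, Theorem 4] is $(1+o(1))\epsilon^{-1}\log N$. On a regular graph, moving a set $S$ of $k$ agents away from $a^\star$ lowers $\Phi$ by $\epsilon k+\operatorname{cut}(S)/2K$. Since $\operatorname{cut}(S)\le Kk$, every regular graph satisfies

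$$1/\mu_{\mathcal G}(a^\star\mid\beta)\ge(1+e^{-\beta(\epsilon+1/2)})^N.$$

On a regular Turán graph, use (12) and split the sum at $k=\zeta N$, for any $\zeta\in(0,1)$:

$$1/\mu_{\mathcal T}(a^\star\mid\beta)\le(1+e^{-\beta(\epsilon+1/2-\zeta/2)})^N+2^Ne^{-\beta\epsilon\zeta N}.$$

Along regular Turán graphs, therefore, $\beta^\star=(1+o(1))(\epsilon+\frac12)^{-1}\log N$. The factor $\epsilon^{-1}$ can be lowered to $(\epsilon+\frac12)^{-1}$ on these graphs, and no further on any regular graph.

**Other link counts.** Optimal networks need not be regular even when regular graphs exist. Take link costs, $N$ odd and $K$ even with $2N/5<K<N/2$, for instance $N=9$ and $K=4$. At $\alpha=1/2$, a graph with $T$ triangles has

$$W_{\mathcal G}=2^N\cosh^M(J/4)\big(1+T\tanh^3(J/4)+O(J^4)\big).$$

A triangle-free graph with minimum degree above $2N/5$ is bipartite [14], and a regular bipartite graph has even order. So every $K$-regular graph here has $T\ge1$. On the other hand, $\mathcal T_{N,2}$ has a connected spanning subgraph with $NK/2$ links and $T=0$.

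For a small $\beta$, this irregular graph beats every regular one, and by continuity it still does for $\alpha$ near $1/2$. In particular, [2, Theorem 3], which ranks every regular graph above every irregular one with the same counts, does not hold as stated.

## VIII. Conclusions and future work

We determined the least rationality needed for coordination in the game of [1] whenever $N-K$ divides $N$, and gave a lower bound for all other degrees. With flat costs, each Turán graph is the unique best network for its numbers of agents and links, at all rationality levels and difficulties.

For link costs with $0<\alpha<1$, our comparison with irregular graphs requires $N\ge N_0$, and the proof does not give a value for $N_0$. We expect this restriction to be unnecessary, but have not proved it. At link counts not realized by a Turán graph, which include all $M<\lfloor N^2/4\rfloor$, the bound of Theorem 1 is not attained, and we do not identify the optimal network.
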